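# On the worst domains for the monomial basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For interpolation points with subexponential Lebesgue constants, the condition number of a Vandermonde matrix grows like $\rho^N$, where $\rho$ depends on the shape of the domain and on the coordinates used. We determine which shapes are worst when the coordinates are chosen optimally. On every compact connected set in the complex plane, some translation and scaling gives $\rho\le1+\sqrt2$, and only line segments require this value. On every convex body in $\mathbb R^2$, some affine map gives $\rho\le2+\sqrt3$ for bivariate monomials of total degree $N$, and only triangles require this value. For a convex body in any dimension, the optimal rate is within absolute constant factors of the Banach–Mazur distance from its difference body to the cube. For centrally symmetric bodies, it is an explicit function of that distance.

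## 1 Introduction

Shen and Serkh [18] showed that interpolation in the monomial basis is usually accurate until the condition number of the Vandermonde matrix reaches the reciprocal of machine epsilon. The usable degree is thus set by the growth rate of this condition number. For a domain $\Omega$ in the unit disk, they bound the rate by a constant $\rho_*$, the parameter of the smallest generalized Bernstein ellipse of $\Omega$ that contains the disk.

Their examples give $\rho_*\approx1.3$ for a square, $\rho_*\approx2$ for a thin ellipse, and $\rho_*=1+\sqrt2\approx2.414$ for $[-1,1]$. For the parabolic arc $t+0.4i(t^2-1)$, $t\in[-1,1]$, they find $\rho_*\approx2.6$, although the unit disk is the smallest disk containing this arc. A bent interval therefore appears to be worse than a straight one. How much worse can a domain be? And is the loss caused by the shape, or by the choice of the expansion center?

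We show that it is caused by the center. For every compact connected set, there is a center and scale for which $\rho_*\le1+\sqrt2$, and the inequality can be made strict unless the set is a line segment (Theorem 2.5). If the smallest enclosing disk is used instead, the sharp bound is $\sqrt{4+2\sqrt2}\approx2.613$, attained only by a quarter of a circle (Theorem 2.6). The parabola above is thus nearly the worst possible example for that normalization.

The same question arises in two real variables, where degrees up to 20 have been reported on triangles scaled to a bounding box [19]. On the usual right-angled reference triangle, the rate is $3+2\sqrt2\approx5.83$. We show that a shear lowers it to $2+\sqrt3\approx3.73$, that no affine map does better, and that every other planar convex body admits a strictly smaller rate (Theorem 2.11).

Section 2 defines the optimal rate, proves these results and their counterpart in higher dimensions, and discusses the practical choice of coordinates. Section 3 gives examples in closed form. Section 4 reviews related work and states what remains open.

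## 2 The monomial basis in optimal position

We consider two settings.

- **(C)** $\Omega\subset\mathbb C$ is a *continuum*, that is, a compact connected set with more than one point. Here $d=1$, and the changes of variable are the maps $z\mapsto(z-\mu)/\nu$ with $\mu,\nu\in\mathbb C$, $\nu\ne0$.
- **(R)** $\Omega\subset\mathbb R^d$ is a *convex body*, that is, a compact convex set with nonempty interior. The changes of variable are the invertible real affine maps.

Let $D$ be the closed unit polydisk in $\mathbb C^d$, and let $\|\cdot\|_E$ denote the supremum norm on a set $E$. There are $n=\binom{N+d}{d}$ monomials of total degree at most $N$. Given $n$ unisolvent points in $\Omega$, we write $V^{(N)}$ for the Vandermonde matrix, $\kappa(V^{(N)})$ for its 2-norm condition number, and $\Lambda_N$ for the Lebesgue constant over $\Omega$.

**Definition 2.1.** The extremal function of $\Omega$ is
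$$G_\Omega(z):=\sup\Bigl\{\tfrac1m\log|P(z)|:\ m\ge1,\ \deg P\le m,\ \|P\|_\Omega\le1\Bigr\},\qquad z\in\mathbb C^d.$$
A *position* of $\Omega$ is an image of $\Omega$, under a change of variable, that is contained in $D$. We set
$$\rho_*(\Omega):=\sup_{z\in D}e^{G_\Omega(z)},\qquad \rho_{\rm opt}(\Omega):=\inf\{\rho_*(\Omega'):\Omega'\text{ is a position of }\Omega\}.$$

The function $G_\Omega$ is invariant under changes of variable, and does not increase when $\Omega$ is enlarged. By the maximum principle, the supremum over $D$ may be taken over the torus $|z_1|=\dots=|z_d|=1$.

We use two known formulas for $G_\Omega$. In setting (C), let $U$ be the component of $\widehat{\mathbb C}\setminus\Omega$ containing $\infty$, and let $\Phi$ map $U$ conformally onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$. Extend $|\Phi|$ by $1$ outside $U$. Then $|\Phi|$ is continuous and $G_\Omega=\log|\Phi|$ (see Chapter 5 of [12]), so $\rho_*$ is the constant of [18]. For a simplex $T\subset\mathbb R^d$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$, Baran's formula [4, 14] states that
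$$\cosh G_T(z)=|\lambda_0(z)|+\dots+|\lambda_d(z)|.\tag{1}$$

The following lemma identifies $\rho_*$ as the growth rate of the condition number. In setting (C), its first bound on the inverse is Theorem 2.5 of [18].

**Lemma 2.1.** *Suppose that $\Omega\subset D$. Then $\sqrt n\le\|V^{(N)}\|_2\le n$ and $\|(V^{(N)})^{-1}\|_2\le\Lambda_N\rho_*^N$. For Fekete points, $\Lambda_N\le n$ and $\|(V^{(N)})^{-1}\|_2\le\sqrt n\,\rho_*^N$. For any sequence of unisolvent point sets in $\Omega$,*
$$\liminf_{N\to\infty}\|(V^{(N)})^{-1}\|_2^{1/N}\ge\rho_*.\tag{2}$$
*In particular, $\kappa(V^{(N)})^{1/N}\to\rho_*$ whenever $\Lambda_N^{1/N}\to1$.*

**Proof.** The matrix $V^{(N)}$ has a column of ones, and all its entries have modulus at most 1. This gives the bounds on $\|V^{(N)}\|_2$.

By Parseval's identity, the coefficient vector $a$ of a polynomial $P$ of degree at most $N$ satisfies $\|a\|_2\le\|P\|_D\le\rho_*^N\|P\|_\Omega$. Since $\|P\|_\Omega\le\Lambda_N\|V^{(N)}a\|_2$, the first bound on the inverse follows. Fekete points maximize $|\det V^{(N)}|$, so their Lagrange polynomials are bounded by 1 on $\Omega$. Hence $\Lambda_N\le n$, and each column of $(V^{(N)})^{-1}$ has norm at most $\rho_*^N$.

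Finally, let $\deg P\le m$ and $\|P\|_\Omega\le1$, and let $a$ be the coefficient vector of $P^{\lfloor N/m\rfloor}$. Then
$$\|P\|_D^{\lfloor N/m\rfloor}\le\sqrt n\,\|a\|_2\le n\,\|(V^{(N)})^{-1}\|_2.$$
Taking $N$th roots, and then the supremum over $P$, gives (2). ∎

**Remark 2.1.** Nothing is gained by allowing $\Omega$ to extend beyond $D$. Suppose that $r:=\max_\Omega\|z\|_\infty>1$ and $\Lambda_N^{1/N}\to1$. The monomials $z_j^N$ show that $\|V^{(N)}\|_2\ge r^N/\Lambda_N$, and the proof of (2) still applies. The growth rate is therefore at least $r\rho_*(\Omega)$. Since $\|P\|_{rD}\le r^{\deg P}\|P\|_D$, this is at least $\rho_*(\Omega/r)\ge\rho_{\rm opt}(\Omega)$.

### 2.1 Which continuum is the worst?

In this section, we work in setting (C). We first need a lower bound for the conformal distance between two points of $U$. The lemma below is a form of Jenkins' inequality for Bieberbach–Eilenberg functions [11], combined with a square-root transformation as in [9]. We include a proof by the area method (compare [1]), because we need the case of equality.

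**Lemma 2.2.** *Let $x_1\ne x_2$ be points of $\Omega$, and let $M(z):=(z-x_1)/(z-x_2)$. Let $y_1,y_2\in U$, put $w_j:=1/\Phi(y_j)$, and suppose that the principal argument of $M(y_2)/M(y_1)$ has modulus $\alpha\in(0,\pi]$. Then*
$$\Bigl|\frac{w_1-w_2}{1-\bar w_1w_2}\Bigr|\ge\sin\frac\alpha4.\tag{3}$$
*If equality holds, then $\Omega$ is a circular arc or a line segment with endpoints $x_1$ and $x_2$.*

**Proof.** Let $\Psi$ map the open unit disk conformally onto $U$, with $\Psi(0)=y_1$ and $\Psi(\zeta)=y_2$. The left-hand side of (3) equals $|\zeta|$. The function $f:=M\circ\Psi/M(y_1)$ is holomorphic, univalent and zero-free, with $f(0)=1$.

Let $s:=\sqrt f$, with $s(0)=1$. Univalence of $f$ gives $s(\xi)+s(\eta)\ne0$ for all $\xi,\eta$. Hence $h:=(s-1)/(s+1)$ is holomorphic and univalent, $h(0)=0$, and $h(\xi)h(\eta)\ne1$ for all $\xi,\eta$. Write
$$h(\xi)=h_1\xi\exp\sum_{k\ge1}c_k\xi^k.$$

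Fix $r<1$ and a small $\varepsilon>0$. The set $h(\{|\xi|<r\})\cap\{|w|>\varepsilon\}$ and its image under $w\mapsto1/w$ are disjoint subsets of the annulus $\varepsilon<|w|<1/\varepsilon$. In the metric $|dw|/|w|$, the annulus has area $4\pi\log(1/\varepsilon)$. By Green's formula, each of the two subsets has area
$$2\pi\log\frac{|h_1|r}{\varepsilon}+\pi\sum_{k\ge1}k|c_k|^2r^{2k}.$$
Comparing areas and letting $r\to1$, we obtain $\log|h_1|\le-\frac12\sum k|c_k|^2$. Completing the square gives
$$\log\Bigl|\frac{h(\zeta)}\zeta\Bigr|\le-\frac12\log(1-|\zeta|^2)-\frac12\sum_{k\ge1}k\Bigl|c_k-\frac{\bar\zeta^k}k\Bigr|^2.\tag{4}$$
Since $\operatorname{Re}s(\zeta)\le|s(\zeta)|\cos(\alpha/2)$, it follows that
$$|\zeta|^2\ge\frac{|h(\zeta)|^2}{1+|h(\zeta)|^2}=\frac12-\frac{\operatorname{Re}s(\zeta)}{1+|s(\zeta)|^2}\ge\frac{1-\cos(\alpha/2)}2=\sin^2\frac\alpha4.$$

If equality holds, then (4) forces $h(\xi)=h_1\xi/(1-\bar\zeta\xi)$. The image of $s$ is then a disk or a half-plane omitting $0$, so it lies in an open half-plane $H$ whose boundary passes through $0$. Let $\tilde s$ map the unit disk conformally onto $H$, with $\tilde s(0)=1$.

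If $s$ were not onto $H$, Schwarz's lemma would give $s(\zeta)=\tilde s(\tilde\zeta)$ with $|\tilde\zeta|<|\zeta|$. This contradicts the inequality just proved, applied to $\tilde s^2$ in place of $f$. Thus the image of $f$ is the complement of a ray from $0$, and the complement of $U$ is a circular arc or segment from $x_1$ to $x_2$. The connected set $\Omega$ lies in this arc and contains its endpoints, so it is the whole arc. ∎

For a closed disk $B\supset\Omega$, let $\rho(B):=\max_B|\Phi|$. This is the value of $\rho_*$ when $\mu$ and $|\nu|$ are the center and radius of $B$. The next lemma characterizes the best disk by an alternation property, like the classical one for the thinnest annulus containing a convex curve [7].

**Lemma 2.3.** *Exactly one disk $B\supset\Omega$ minimizes $\rho(B)$. A disk with $\rho(B)>1$ is the minimizer if and only if $\partial B$ contains points $x_1,y_1,x_2,y_2$, in this cyclic order, with $x_j\in\Omega$ and $|\Phi(y_j)|=\rho(B)$.*

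**Proof.** The function $\rho(B)$ is continuous and tends to infinity with the radius, so a minimizer exists. If the minimum is 1, then the minimizer is the complement of $U$, and is unique.

Suppose now that $\rho:=\rho(B)>1$, and normalize $B$ to be the unit disk. By the open mapping theorem, $|\Phi|<\rho$ in the interior of $B$. The compact sets $X:=\partial B\cap\Omega$ and $Y:=\partial B\cap\{|\Phi|=\rho\}$ are disjoint.

If there are no alternating points, then $Y$ lies in a single component of $\partial B\setminus X$. Hence there is a real affine function $\ell$ that is positive on $X$ and negative on $Y$. On $\Omega$, we have $|z|^2-1\le0$, with equality only on $X$. On the compact set $W:=\{|z|\le2,\ |\Phi|\ge\rho\}$, we have $|z|^2-1\ge0$, with equality only on $Y$. By compactness, for small $t>0$, the function $|z|^2-1-t\ell(z)$ is negative on $\Omega$ and positive on $W$. The disk $\{|z|^2-1\le t\ell(z)\}$ then contains $\Omega$, lies in $\{|z|\le2\}$, and misses $W$. Thus $B$ is not a minimizer.

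Conversely, suppose that alternating points exist, and that $B'\supset\Omega$ satisfies $\rho(B')\le\rho$. Write $B'=\{|z|^2-1\le\ell(z)\}$, with $\ell$ real affine. Since $x_j\in B'$ and $y_j$ is not an interior point of $B'$, we have $\ell(x_j)\ge0\ge\ell(y_j)$. The chords $x_1x_2$ and $y_1y_2$ cross at a point interior to both, so $\ell$ vanishes at all four points. Hence $\ell\equiv0$ and $B'=B$. ∎

To settle the cases of equality, we need the rates for circular arcs. For $0\le\theta<\pi/2$, let $\Gamma_\theta$ be the arc from $-1$ to $1$ through $-i\tan\theta$. Its central angle is $4\theta$, and $\Gamma_0=[-1,1]$.

**Lemma 2.4.** *We have $\rho_{\rm opt}(\Gamma_\theta)=\cos\theta+\sqrt{1+\cos^2\theta}$. If $\theta\le\pi/4$, then $\Gamma_\theta\subset D$ and $\rho_*(\Gamma_\theta)=(1+\sqrt2)\cos\theta+\sin\theta$.*

**Proof.** The map $z\mapsto te^{i\psi}:=\sqrt{(z-1)/(z+1)}$ takes $U$ onto the half-plane $|\psi-\theta|<\pi/2$, and takes $\infty$ to $1$. Therefore,
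$$|\Phi|^2=\Bigl|\frac{te^{i\psi}+e^{2i\theta}}{te^{i\psi}-1}\Bigr|^2=1+\frac{4t\cos\theta\cos(\psi-\theta)}{t^2+1-2t\cos\psi}.$$
For fixed $\psi\ne0$, this is largest at $t=1$, where $|\Phi|=|\cos\theta\cot(\psi/2)+\sin\theta|$.

For $\beta\in[\theta,\pi/2)$ with $\beta>0$, the sector $\beta-\pi/2<\psi<\beta$ corresponds to the exterior of a disk $B_\beta\supset\Gamma_\theta$. This disk has center $i\cot2\beta$, and its boundary passes through $\pm1$. The maxima of $|\Phi|$ on the two boundary arcs joining $\pm1$ are
$$m_1=\cos\theta\cot\frac\beta2+\sin\theta,\qquad m_2=\cos\theta\cot\Bigl(\frac\pi4-\frac\beta2\Bigr)-\sin\theta.\tag{5}$$
The choice $\beta=\pi/4$ gives the unit disk, and proves the second formula.

As $\beta$ increases from $\theta$ to $\pi/2$, the value $m_2$ increases from $1$ to $\infty$, while $m_1$ decreases and starts above 1. For some $\beta$, they have a common value $\rho>1$, and $B_\beta$ is then optimal by Lemma 2.3. Substituting (5) into the identity
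$$\Bigl(\cot\frac\beta2-1\Bigr)\Bigl(\cot\Bigl(\frac\pi4-\frac\beta2\Bigr)-1\Bigr)=2$$
gives $(\rho-\cos\theta)^2=1+\cos^2\theta$. ∎

The following theorem is our first main result.

**Theorem 2.5.** *Every continuum $\Omega\subset\mathbb C$ satisfies*
$$\rho_{\rm opt}(\Omega)\le1+\sqrt2,$$
*with equality if and only if $\Omega$ is a line segment.*

**Proof.** Let $B$ be the optimal disk. We may assume that $\rho:=\rho(B)>1$. Take the points $x_1,y_1,x_2,y_2$ of Lemma 2.3. The map $M$ sends $\partial B$ to a line through $0$, and sends $y_1$ and $y_2$ to opposite sides of $0$. Thus Lemma 2.2 applies with $\alpha=\pi$. Since $|w_1|=|w_2|=1/\rho$,
$$\frac1{\sqrt2}\le\Bigl|\frac{w_1-w_2}{1-\bar w_1w_2}\Bigr|\le\frac2{\rho+\rho^{-1}},$$
which gives $\rho\le1+\sqrt2$. If $\rho=1+\sqrt2$, then equality holds in (3), so $\Omega$ is similar to some $\Gamma_\theta$. By Lemma 2.4, $\rho_{\rm opt}(\Gamma_\theta)=1+\sqrt2$ exactly when $\theta=0$. ∎

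The same lemmas give the exact worst case for the most natural normalization.

**Theorem 2.6.** *If the unit disk is the smallest closed disk containing the continuum $\Omega$, then*
$$\rho_*(\Omega)\le\sqrt{4+2\sqrt2},$$
*with equality if and only if $\Omega$ is a quarter of a circle.*

**Proof.** Every closed half of the unit circle meets $\Omega$, since otherwise a small shift of the center would allow a smaller radius. Assume that $\rho_*>1$, and choose $y$ on the unit circle with $|\Phi(y)|=\rho_*$. Then $y$ lies in an arc of the circle of length at most $\pi$, whose endpoints $x_1\ne x_2$ belong to $\Omega$. The angle $\alpha=\angle x_1yx_2$ is at least $\pi/2$. Lemma 2.2, with $y_1=\infty$ and $y_2=y$, gives
$$\rho_*\le\frac1{\sin(\pi/8)}=\sqrt{4+2\sqrt2}.$$
If equality holds, then $x_1=-x_2$, and $\Omega$ is a rotation of some $\Gamma_\theta$ with $\theta\le\pi/4$. By Lemma 2.4, $\rho_*(\Gamma_\theta)=\sqrt{4+2\sqrt2}\,\cos(\theta-\pi/8)$. Equality therefore holds exactly when $\theta=\pi/8$. ∎

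### 2.2 What determines the rate for a convex body?

We now turn to setting (R), and denote the domain by $K$. Let $Q:=[-1,1]^d$ and $S:=(K-K)/2$. The Banach–Mazur distance $\delta=\delta(K)$ from $S$ to $Q$ is the least number such that $\delta^{-1}Q\subset AS\subset Q$ for some invertible linear map $A$.

Stretching the coordinates preserves the first inclusion. Hence $K$ has a position that touches every facet of $Q$ and satisfies $\delta^{-1}Q\subset S$. We call such a position *normal*.

Let $\mathcal L$ be the set of real affine functions that are nonnegative on $K$, and write $\lambda'(z):=\lambda(z)-\lambda(0)$. Our upper bounds come from the following version of the inscribed ellipse method [14, 16].

**Lemma 2.7.** *Let $z\in\mathbb C^d$.*

1. *If $a\in\mathbb R^d$ and $c>1$ satisfy $|\lambda(z)|\le c\lambda(a)$ for all $\lambda\in\mathcal L$, then $\cosh G_K(z)\le c$.*
2. *If $0\in K$, and $b\in\mathbb R^d$ and $\sigma>0$ satisfy $|\lambda'(z)|^2\le\sigma^2\lambda(0)\lambda(b)$ for all $\lambda\in\mathcal L$, then $\sinh G_K(z)\le\sigma$.*

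**Proof.** For the first part, let $\rho:=c+\sqrt{c^2-1}$ and
$$\gamma(\zeta):=\frac{2ca-\zeta z-\zeta^{-1}\bar z}{2c-\zeta-\zeta^{-1}}.$$
When $|\zeta|=1$, the point $\gamma(\zeta)$ is real, and every $\lambda\in\mathcal L$ satisfies
$$\lambda(\gamma(\zeta))=\frac{c\lambda(a)-\operatorname{Re}(\zeta\lambda(z))}{c-\operatorname{Re}\zeta}\ge0.$$
Hence $\gamma(\zeta)\in K$. Outside the unit circle, $\gamma$ has at most a simple pole at $\rho$, and $\gamma(\infty)=z$. If $\deg P\le m$, the maximum principle applied to
$$P(\gamma(\zeta))\Bigl(\frac{\zeta-\rho}{\rho\zeta-1}\Bigr)^m$$
gives $|P(z)|\le\rho^m\|P\|_K$, as required.

For the second part, let $c^2:=1+\sigma^2$ and $y:=(2\operatorname{Re}z+\sigma^2b)/c^2$. Then
$$|\lambda(z)|^2\le\lambda(0)\bigl(\lambda(0)+2\lambda'(\operatorname{Re}z)+\sigma^2\lambda(b)\bigr)=c^2\lambda(0)\lambda(y).$$
If $\lambda(0)>0$, it follows that $\lambda(y)\ge0$ and
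$$|\lambda(z)|\le c\,\frac{\lambda(0)+\lambda(y)}2=c\lambda(y/2).$$
If $\lambda(0)=0$, we apply this to $\lambda+\varepsilon$ and let $\varepsilon\to0$. The first part, with $a=y/2$, completes the proof. ∎

**Theorem 2.8.** *Every convex body $K\subset\mathbb R^d$ satisfies*
$$\delta+\sqrt{1+\delta^2}\le\rho_{\rm opt}(K)\le8\delta.$$
*If $K$ is centrally symmetric, then the first inequality is an equality.*

**Proof.** Suppose that $K\subset Q$, and let $\sigma:=\sinh\log\rho_*(K)$. Let $\ell$ be a real linear functional with $\max_Q\ell=1$. Then $\ell(D)$ is the closed unit disk, and $I:=\ell(K)$ is an interval of half-length $w:=\max_S\ell$.

Composing polynomials with $\ell$ shows that $G_I(\ell(z))\le G_K(z)$. The unit disk thus lies within the Bernstein ellipse of $I$ with parameter $\rho_*(K)$, whose semiminor axis is $w\sigma$. Hence $w\ge1/\sigma$. Since $\ell$ was arbitrary, $\sigma^{-1}Q\subset S\subset Q$, and so $\sigma\ge\delta$. This is the lower bound.

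Now let $K$ be in normal position. Each $v\in Q$ equals $\delta(p-q)/2$ for some $p,q\in K$, so that
$$|\lambda'(v)|\le\delta\,\lambda\Bigl(\frac{p+q}2\Bigr)\quad\text{for all }\lambda\in\mathcal L.$$
Fix $x_0\in K$. For $z=x+iy\in D$, we have $\lambda(z)=\lambda(x_0)-\lambda'(x_0)+\lambda'(x)+i\lambda'(y)$, where $x_0,x,y\in Q$. Therefore $|\lambda(z)|\le(1+3\delta)\lambda(a)$, for a point $a\in K$ independent of $\lambda$. Lemma 2.7 gives $\rho_*(K)\le2+6\delta\le8\delta$.

If $K$ is centrally symmetric, then $K=S\supset\delta^{-1}Q$ in normal position. For $\lambda\in\mathcal L$ and $z\in D$, we then have $|\lambda'(z)|\le\max_Q\lambda'\le\delta\lambda(0)$. The second part of Lemma 2.7, with $b=0$, gives $\sinh\log\rho_*(K)\le\delta$. ∎

### 2.3 Which planar convex body is the worst?

In this section, $d=2$. Let $v_\pm:=(\pm1,1)$. The following lemma shows that two long chords, parallel to the diagonals of the square, control the extremal function on the whole bidisk.

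**Lemma 2.9.** *Let $K\subset Q$ be a convex body touching all four sides of $Q$, and let $2/3\le r\le1$. Suppose that, for each sign, $K$ contains a segment $\{(p_\pm+t)v_\pm+q_\pm v_\mp:|t|\le r\}$. Then*
$$\sinh^2\log\rho_*(K)\le\max_\pm\frac{1+|q_\pm|}{r^2-p_\pm^2}\le\frac{2-r}{r^2}.\tag{6}$$

**Proof.** Fix a sign, and write $v,p,q$ for $v_\pm,p_\pm,q_\pm$. In coordinates $(X,Y)$ relative to the basis $v_\pm,v_\mp$, the square is $|X|+|Y|\le1$. After reversing $Y$ if necessary, we have $q\ge0$. The endpoints of the segment are $(r+p,q)$ and $(-(r-p),q)$, so $|p|+q\le1-r\le1/3$.

We claim that $K$ contains the two points
$$\Bigl(\frac{r+p}{1+q},0\Bigr),\qquad\Bigl(-\frac{r-p}{1+q},0\Bigr).\tag{7}$$
This is clear if $q=0$, so suppose that $q>0$. The body $K$ contains a point $(t,t-1)$ of the lower right side, with $0\le t\le1$. The segment from this point to $(r+p,q)$ meets the $X$-axis at
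$$\frac{qt+(1-t)(r+p)}{q+1-t}=\frac{r+p}{1+q}+\frac{qt(1+q-r-p)}{(1+q)(q+1-t)}\ge\frac{r+p}{1+q}.$$
The same argument applies on the left, and the claim follows by convexity. In particular, $0\in K$.

Let $b:=(2p,q)$ and $\lambda\in\mathcal L$. If $\lambda'(v)\ge0$, we evaluate $\lambda$ at the left point in (7) and at the left endpoint of the segment, to obtain
$$\lambda(0)\ge\frac{r-p}{1+q}\,\lambda'(v),\qquad\lambda(b)\ge(r+p)\,\lambda'(v).$$
If $\lambda'(v)\le0$, the two points on the right give the same bounds, with $|\lambda'(v)|$ in place of $\lambda'(v)$ and $-p$ in place of $p$. In both cases,
$$\lambda'(v)^2\le\frac{1+q}{r^2-p^2}\,\lambda(0)\lambda(b).\tag{8}$$

Let $b_\pm$ be the points obtained for the two signs, and let $\sigma^2$ be the maximum in (6). For $z$ on the torus, put $t:=(1+\operatorname{Re}z_1\bar z_2)/2\in[0,1]$. By expanding the square and using (8), we find that
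$$|\lambda'(z)|^2=t\lambda'(v_+)^2+(1-t)\lambda'(v_-)^2\le\sigma^2\lambda(0)\,\lambda\bigl(tb_++(1-t)b_-\bigr).$$
Lemma 2.7 now gives the first inequality in (6).

Finally, $r\ge2/3$ implies $(2-r)|p|\le(2-r)(1-r)\le r^2$. It follows that
$$\frac{1+q}{r^2-p^2}\le\frac{2-r-|p|}{r^2-p^2}\le\frac{2-r}{r^2}.\qquad∎$$

The next lemma provides the matching lower bound.

**Lemma 2.10.** *Every triangle $T\subset Q$ satisfies $\rho_*(T)\ge2+\sqrt3$.*

**Proof.** Rescaling the bounding rectangle of $T$ to $Q$ does not increase $\rho_*$, because it replaces $D$ by a smaller bidisk. We may thus assume that each side of $Q$ contains a vertex of $T$. Some vertex then lies on two sides, and after reflections it is $(-1,-1)$. If $(1,1)$ is also a vertex, we enlarge $T$ to one half of the square.

In the coordinates $X=(1+z_1)/2$ and $Y=(1+z_2)/2$, the vertices are now $(0,0)$, $(1,1-s_1)$ and $(1-s_2,1)$, where $s_1,s_2\in[0,1]$ are not both zero. The barycentric coordinates satisfy
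$$X=1-\lambda_0-s_2\lambda_2,\qquad Y=1-\lambda_0-s_1\lambda_1,$$
and $D$ is given by $|X-\frac12|\le\frac12$ and $|Y-\frac12|\le\frac12$. By (1), it suffices to find a point of $D$ with $\sum|\lambda_j|\ge2$.

If $3s_1s_2\ge s_1+s_2$, take $X=Y=1$. Then $(\lambda_0,\lambda_1,\lambda_2)$ is proportional to $(-s_1s_2,s_2,s_1)$, and
$$\sum|\lambda_j|=\frac{s_1+s_2+s_1s_2}{s_1+s_2-s_1s_2}\ge2.$$

Otherwise, $1/s_1+1/s_2>3$, where $1/0=\infty$. The two numbers $\min(1,1/(2s_j))$ lie in $[\frac12,1]$, and their sum is at least $\frac32$. We can therefore choose $r_1,r_2\in[\frac12,1]$ with $r_1+r_2=\frac32$ and $s_jr_j\le\frac12$. Since $|r_1-r_2|\le\frac12\le r_1+r_2$, there exist $\lambda_1,\lambda_2\in\mathbb C$ with $|\lambda_j|=r_j$ and $\lambda_1+\lambda_2=\frac12$. With $\lambda_0=\frac12$, the corresponding point lies in $D$, and $\sum|\lambda_j|=2$. ∎

We will use a theorem of Asplund (Theorem 1 in [3]; see also [13]). It states that the Banach–Mazur distance from a centrally symmetric planar convex body to the square is at most $3/2$, and that equality is possible only for an affine image of the regular hexagon. The following theorem is our second main result.

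**Theorem 2.11.** *Every convex body $K\subset\mathbb R^2$ satisfies*
$$\rho_{\rm opt}(K)\le2+\sqrt3,$$
*with equality if and only if $K$ is a triangle. The upper bound holds in every normal position. The triangle $T_0$ with vertices $(-1,-1)$, $(1,-1)$ and $(0,1)$ is an optimal position of every triangle.*

**Proof.** Let $K$ be in normal position. Since $v_\pm/\delta\in S$, and since $\delta\le3/2$ by Asplund's theorem, Lemma 2.9 applies with $r=1/\delta$. It gives
$$\sinh^2\log\rho_*(K)\le\delta(2\delta-1)\le3,$$
and so $\rho_*(K)\le2+\sqrt3$. The triangle $T_0$ contains the segments from $-v_\pm$ to $v_\pm/3$. Lemmas 2.9 and 2.10 therefore show that $\rho_*(T_0)=\rho_{\rm opt}(T_0)=2+\sqrt3$.

Suppose, conversely, that $\rho_{\rm opt}(K)=2+\sqrt3$. Then $\delta=3/2$, so after a linear map $S$ is the hexagon $(T_0-T_0)/2$. Let $e_1,e_2,e_3$ be the counterclockwise edge vectors of $T_0$. The planar surface area measure is additive under Minkowski addition. Hence $K$ is a polygon whose counterclockwise edge vectors are $\tau_je_j$ and $-(1-\tau_j)e_j$, for some $\tau_j\in[0,1]$.

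These vectors sum to zero, and the only linear relation among the $e_j$ is $e_1+e_2+e_3=0$. Thus the $\tau_j$ have a common value $\tau$, and after a translation,
$$K=\tau T_0+(1-\tau)(-T_0).$$
This body satisfies the hypotheses of Lemma 2.9 with $r=2/3$, $q_\pm=0$ and $p_\pm=(1-2\tau)/3$. If $0<\tau<1$, then $|p_\pm|<1/3$, and (6) gives $\sinh^2\log\rho_*(K)<3$, a contradiction. Therefore $K$ is a triangle. ∎

### 2.4 Practical choice of a position

Combining Lemma 2.1 with Theorems 2.5 and 2.11 gives bounds that hold at every degree and do not depend on the shape of the domain.

**Corollary 2.12.** *Every continuum in $\mathbb C$ has a position in which its Fekete points satisfy, for all $N$,*
$$\|(V^{(N)})^{-1}\|_2\le\sqrt{N+1}\,(1+\sqrt2)^N.$$
*Every convex body in $\mathbb R^2$ has a position in which its Fekete points satisfy, for all $N$,*
$$\|(V^{(N)})^{-1}\|_2\le\binom{N+2}2^{1/2}(2+\sqrt3)^N.$$
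*For other unisolvent points, the same bounds hold with $\Lambda_N$ in place of the square root. Neither base can be decreased.*

The threshold used in [18] is $\|(V^{(N)})^{-1}\|_2\le1/u$, where $u$ is machine epsilon. With $u=2^{-52}$, Fekete points in these positions meet it for $N\le38$ on every continuum, and for $N\le25$ on every planar convex body.

**Remark 2.2.** For fixed $\rho$, the requirement that a disk $\{|z|^2\le\ell(z)\}$ contain $\Omega$ and miss the curve $\{|\Phi|=\rho\}$ is linear in the three coefficients of $\ell$. Once the two sets are discretized, the optimal disk can be approximated by linear programming and bisection in $\rho$.

**Remark 2.3.** Classical estimates provide an explicit center that comes close to the bound of Theorem 2.5. Write $\Phi^{-1}(w)=\mu+c\,(w+\sum_{k\ge1}b_kw^{-k})$. Then $\Omega$ lies in the disk $B=\{|z-\mu|\le2|c|\}$, and $\sum k|b_k|^2\le1$ (see Chapter 1 of [15]). By the Cauchy–Schwarz inequality,
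$$\frac{|\Phi^{-1}(w)-\mu|}{|c|}\ge|w|-\sqrt{-\log(1-|w|^{-2})},$$
and the right-hand side exceeds 2 when $|w|=2.44$. Hence $\rho(B)<2.44$.

This center does not always achieve $1+\sqrt2$. For $\Gamma_\theta$, it is $-\frac i2\tan\theta$. By (5), every disk with this center that contains $\Gamma_\theta$ has
$$\rho(B)\ge1+\sqrt2+\Bigl(1-\frac18\csc^2\frac\pi8\Bigr)\theta+O(\theta^2),$$
and the coefficient of $\theta$ is positive.

## 3 Examples

The table below lists several rates, all obtained in closed form. The last column is the largest $N$ with $\rho_*^N\le2^{52}$. It ignores polynomial factors, and serves only to compare positions.

| Domain | Position | $\rho_*$ | Degree |
|---|---|---|---|
| Segment in $\mathbb C$ | optimal | $1+\sqrt2\approx2.414$ | 40 |
| Quarter circle in $\mathbb C$ | smallest disk | $\sqrt{4+2\sqrt2}\approx2.613$ | 37 |
| Quarter circle in $\mathbb C$ | optimal | $\approx2.285$ | 43 |
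| Semicircle in $\mathbb C$ | smallest disk | $1+\sqrt2\approx2.414$ | 40 |
| Semicircle in $\mathbb C$ | optimal | $(\sqrt2+\sqrt6)/2\approx1.932$ | 54 |
| Disk in $\mathbb R^2$ | optimal | $\sqrt2+\sqrt3\approx3.146$ | 31 |
| Triangle in $\mathbb R^2$ | half of the square | $3+2\sqrt2\approx5.828$ | 20 |
| Triangle in $\mathbb R^2$ | optimal | $2+\sqrt3\approx3.732$ | 27 |

The values for the arcs come from Lemma 2.4. For the quarter circle $\Gamma_{\pi/8}$, the optimal disk has center approximately $-0.242i$ and radius approximately $1.029$. The semicircle shows that the center of a circular arc need not be the best expansion center for that arc.

The value for the real disk follows from Theorem 2.8 with $\delta=\sqrt2$. More generally, the Euclidean ball in $\mathbb R^d$ has $\delta=\sqrt d$, and so $\rho_{\rm opt}=\sqrt d+\sqrt{d+1}$.

For the triangle with vertices $(-1,-1)$, $(1,-1)$ and $(-1,1)$, each barycentric coordinate has modulus at most 1 on $D$, with equality at $(1,1)$. Formula (1) then gives $\cosh\log\rho_*=3$. The change of variable $(x,y)\mapsto(x+(y+1)/2,\,y)$ maps this triangle onto $T_0$, and raises the degree in the table from 20 to 27.

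## 4 Discussion

The conditioning of the monomial basis on a given set has been studied extensively. Gautschi [8] found the rate $1+\sqrt2$ on $[-1,1]$, and Beckermann [6] proved that no choice of real nodes gives a smaller rate. Bounds on complex sets in terms of polynomial growth appear in [5] and [18]. Shah and Urschel [17] recently expressed the rate for a prescribed distribution of complex nodes through its logarithmic potential. In two real variables, the bounding-box normalization is studied numerically in [19], and bounds depending on the aspect ratio of a triangle are given in [2].

These works treat real nodes, a given domain, or a given node distribution. We have not found the worst case over all shapes, after optimizing the coordinates, considered elsewhere. Our results show that the interval plays two opposite roles. Its rate $1+\sqrt2$ is the smallest possible for real convex bodies, by Theorem 2.8, and the largest possible for complex continua, by Theorem 2.5.

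Geometrically, Theorem 2.5 says that a circle can always be placed between a continuum and its level curve $|\Phi|=1+\sqrt2$, with touching allowed. Separating circles in general ring domains were studied by Herron, Liu and Minda [10]. Our bound uses the additional fact that $\Phi$ is conformal in the entire exterior of the continuum. As Remark 2.3 shows, the area theorem already gives the constant $2.44$, so the content of Theorem 2.5 is the exact constant and the extremal set. The classical inputs to our proofs are Jenkins' inequality, the inscribed ellipse method, Baran's formula and Asplund's theorem.

The exponential rates in Corollary 2.12 are sharp, but we do not claim that its polynomial factors are. We have also not treated nonconvex real domains, or identified the worst convex body in dimensions $d\ge3$. By Theorem 2.8, finding the worst centrally symmetric body is equivalent to finding the symmetric body farthest from the cube in the Banach–Mazur distance.
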